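\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Convergence of Iterative Minimum Repairing:\\ From One Labeled Segment to Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative minimum repairing (IMR) cleans a partially labeled time series by alternately fitting an autoregressive model of order $p$ to the errors and repairing one point.
Zhang, Song, Wang and Yu proved convergence for $p=1$ and a single labeled prefix whose least squares coefficient has modulus below one. They left the general problem open.
We prove three results.
(1) For $p=1$, any placement of the labels and any threshold $\tau>0$, IMR terminates under two explicit conditions: the smallest positive fixed point $\lambda$ of the parameter is at most one, and the labeled error does not fall too fast across any unlabeled gap. It then makes at most $nM/\tau$ repairs, for $n$ points and labeled errors bounded by $M$, and its output tends to a closed form as $\tau\to0$.
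(2) In general IMR does not converge, for any $p$. The bound on $\lambda$ cannot be relaxed, and neither can the gap condition when the gap has length one or $\lambda\ge1/\sqrt2$.
(3) For every $p$, IMR converges if the fully labeled windows give coefficients of $\ell_1$ norm below one and outweigh the other windows in an explicit sense.
\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}

Sensor errors often persist over many consecutive readings. When the true values of some readings are known, the pattern of the errors can be learned and used to correct the others. The IMR algorithm of Zhang, Song, Wang and Yu \cite{imr} does so one point at a time. It fits an autoregressive model to the current corrections, accepts the smallest correction that the model proposes, and fits again. It stops when no proposal would move a value by more than a threshold $\tau$.

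\subsection{Motivation on Convergence}

Each repair changes the model, and the new model may reject earlier repairs. It is therefore unclear whether IMR stops. All runs reported in \cite{imr} did, and Section~4 of that paper states the general convergence problem as open. The answer turns out to depend on the labels.

\begin{example}\label{ex:motivation}
List the differences between truth and observation, writing $\ast$ at unlabeled points. The input $(1,1,\ast,\ast,1,\ast)$ comes from a constant shift. It has two labeled segments, so the guarantee of \cite{imr} does not apply. We will show that IMR of order one terminates on it and recovers the shift up to $O(\tau)$.

On the input $(1,1,\ast,-3)$, the unlabeled entry starts at $0$ and the least squares coefficient is $1/2$. The entry is repaired to $1/2$. The coefficient then becomes $(1+\frac12-\frac32)/\frac94=0$, and the entry is repaired back to $0$. For $\tau<1/2$ this repeats forever.
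\end{example}

\subsection{Known Guarantees}\label{sect:known}

We use the numbering of the technical report \cite{imr}. Its Propositions 1, 3, 5 and 8 assume that the parameter is static or convergent. Convergence of the re-estimated parameter is proved in one case (Lemma~6 and Proposition~7). There the order is $p=1$, the labeled points are exactly $1,\dots,\ell$, and their errors $z_t$ satisfy
\begin{equation}\label{eq:old}
\Big|\sum_{t=1}^{\ell-1}z_tz_{t+1}\Big|<\sum_{t=1}^{\ell-1}z_t^2 .
\end{equation}
That proof follows the run with $\tau=0$, which sweeps the series once and then repairs only the last point. With $\tau>0$ the algorithm returns to earlier points, so a different argument is needed. We know of no later result on this problem.

\subsection{Intuition of the Analysis}

We look for inputs on which every repair increases the size of a correction. Bounded corrections then force termination. This would be easy if the parameter never decreased. However, the threshold lets a point lag behind its predecessor, and the lag can pull the parameter down.

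The minimum change rule controls this effect. A drop of the parameter is too small to reverse a \emph{small} correction. A \emph{large} correction is revisited only after all small ones have settled, and a potential function shows that by then the parameter is back at its maximum.

The same rule causes non-convergence. Many small corrections, which always settle first, can amplify the negative feedback of one large correction until it oscillates.

\paragraph*{Contributions}

(1) We prove convergence of IMR(1) for any number and placement of labeled segments and every $\tau\ge0$, under conditions (C1) and (C2), in Section~\ref{sect:analysis} (Theorem~\ref{thm:main}). These conditions include the case (\ref{eq:old}). We bound the number of repairs and determine which fixed point is approached as $\tau\to0$.

(2) We give a sufficient condition for convergence at every order $p$, in Section~\ref{sect:higher} (Proposition~\ref{prop:higher}).

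(3) We answer the general convergence problem in the negative for every $p$, in Section~\ref{sect:negative} (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lift}). The counterexamples show that the constant in (C1) is optimal, and that the constant in (C2) is optimal for gaps of length one and for $\lambda\ge1/\sqrt2$.

Table~\ref{table:notations} collects the main symbols.

\begin{table}[t]
\caption{Notations}\label{table:notations}
\centering
\begin{tabular}{rl}
\hline
Symbol & Description\\
\hline
$z^{(k)},\ \phi^{(k)}$ & corrections and parameter after $k$ repairs\\
$U$ & set of free (repairable) points\\
$g,\ a,\ b$ & length of a gap, and the labels before and after it\\
$G(\xi,z)$ & left side of the normal equation at parameter $\xi$\\
$F,\ \lambda$ & fixed point polynomial and its smallest positive root\\
$z^*$ & labels propagated with parameter $\lambda$\\
$\psi_k,\ \delta_k$ & largest parameter up to time $k$, and $\psi_k-\phi^{(k)}$\\
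\hline
\end{tabular}
\end{table}

%-------------------------------------------------------------------------
\section{Preliminaries}

\subsection{Repair Algorithm}

Let $x_1,\dots,x_n$ be the observations and $y$ the labeled or repaired series. IMR depends only on $z=y-x$. The first $p$ points are never repaired, so we count them as labeled. The remaining unlabeled points are \emph{free} and form the set $U$. We call the value $z_t$ at a labeled point a \emph{label}. Initially $z^{(0)}_t=0$ for $t\in U$.

Write $X_t=(z_{t-1},\dots,z_{t-p})^\top$. Step $k=0,1,\dots$ of IMR($p$) acts on $z=z^{(k)}$ as follows \cite[Section 3]{imr}.

\textbf{(S1) Parameter estimation.} Compute
$\phi^{(k)}=\phi(z)=\big(\sum_{t>p}X_tX_t^\top\big)^{-1}\sum_{t>p}X_tz_t$.

\textbf{(S2) Candidate generation.} For $t\in U$ let $\hat z_t=\phi^{(k)}\cdot X_t$. The point $t$ is a \emph{candidate} if $|\hat z_t-z_t|>\tau$. If there is no candidate, the algorithm terminates.

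\textbf{(S3) Repair evaluation.} Choose a candidate $t$ with the smallest $|\hat z_t|$ and replace $z_t$ by $\hat z_t$.

Arithmetic is exact, the number of iterations is not capped, and all our results hold however ties are broken. A terminating run counts as convergent. For $\tau>0$ convergence is the same as termination, since each step moves a value by more than $\tau$.

\subsection{Fixed Points of IMR(1)}

For $p=1$ put
\begin{equation}\label{eq:G}
S(z)=\sum_{t=1}^{n-1}z_t^2,\qquad
G(\xi,z)=\sum_{t=2}^{n}z_{t-1}(z_t-\xi z_{t-1})=(\phi(z)-\xi)\,S(z).
\end{equation}
We assume $S(z^{(0)})>0$, as otherwise (S1) is undefined. If $\phi^{(0)}=0$, the algorithm stops at once. The substitution $z_t\mapsto(-1)^tz_t$ maps runs to runs and negates the parameter. \emph{We therefore normalize the input so that $\phi^{(0)}>0$.} When the parameter is nonzero, (S3) chooses a candidate with the smallest $|z_{t-1}|$.

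Let $z(\xi)$ keep the labels and satisfy $z_t(\xi)=\xi z_{t-1}(\xi)$ for $t\in U$. Define
\begin{equation}\label{eq:F}
F(\xi)=G(\xi,z(\xi))=\sum a\,\xi^{g}\,(b-a\,\xi^{g+1}).
\end{equation}
The sum is over pairs of successive labels $a,b$, and $g\ge0$ is the number of free points between them. The states with $\hat z_t=z_t$ for all $t\in U$ are the $z(\xi)$ with $F(\xi)=0$. This is the equation of \cite[Proposition 5]{imr}.

We have $F(0)=\phi^{(0)}S(z^{(0)})>0$, and the leading coefficient of $F$ is negative. Hence $F$ has a smallest positive root $\lambda$. We write $z^*=z(\lambda)$.

A \emph{gap} is a maximal run of free points. It is \emph{closed} if a label follows it. A gap preceded by the label $0$ stays zero and never contains a candidate. We treat its points as labeled zeros, which changes neither the run nor $F$. So every gap is preceded by a nonzero label.

%-------------------------------------------------------------------------
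\section{Convergence Analysis}\label{sect:analysis}

Our main result uses two conditions. Both depend only on the labels and their positions.
\begin{itemize}
\item[(C1)] $\lambda\le1$.
\item[(C2)] Every closed gap, of length $g$ and between the labels $a$ and $b$, satisfies
\[
\frac ba\ \ge\
\begin{cases}
2\lambda^2-1 & \text{if } g=1,\\
\max(0,\,2\lambda^2-1)\,\lambda^{g-1} & \text{if } g\ge2 .
\end{cases}
\]
\end{itemize}

\begin{theorem}\label{thm:main}
For IMR(1) with $\phi^{(0)}>0$, assume (C1) and (C2). Let $M$ be the largest modulus of a label.
\begin{enumerate}
\item For every $\tau\ge0$, each $z^{(k)}_t$ moves monotonically toward $z^*_t$ without passing it, and $0<\phi^{(k)}\le\lambda$. The repair and the parameter both converge.
\item For $\tau>0$, the algorithm terminates after at most $\sum_{t\in U}|z^*_t|/\tau\le nM/\tau$ repairs.
\item As $\tau\to0^+$ with the input fixed, the final parameter is $\lambda+O(\tau^{1/\nu})$ and the output is $z^*+O(\tau^{1/\nu})$, where $\nu$ is the multiplicity of $\lambda$ as a root of $F$.
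\end{enumerate}
\end{theorem}

The proof has three stages. Lemmas~\ref{lem:distance} and \ref{lem:drop} bound the parameter and its drops as long as the repair is monotone. Lemma~\ref{lem:potential} supplies the potential function. An induction then shows that the repair stays monotone. We assume (C1) and (C2) in Sections~\ref{sect:bounded} and \ref{sect:monotone}.

\subsection{Bounded Parameter}\label{sect:bounded}

The monomials of $G$ and $S$ that involve a given gap do not change when the gap and its adjacent labels are negated together. Steps (S2) and (S3) compare only absolute values. Thus, \emph{whenever we consider one gap, we choose its sign so that the preceding label $a$ is positive.} All statements about signs of free values use this convention.

A free point $t$ is \emph{inner} if $t+1$ is free, \emph{closing} if $t+1$ is labeled, and \emph{final} if $t=n$. A state $z$ is \emph{$\psi$-dominated} if $0\le z_t\le\psi z_{t-1}$ for all $t\in U$. A $\lambda$-dominated state satisfies $z\le z^*$. In such a state the predecessor of a closing point equals $a$ if $g=1$, and lies in $[0,\lambda^{g-1}a]$ otherwise. So (C2) gives
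\begin{equation}\label{eq:closing}
z_{t+1}+(1-2\lambda^2)z_{t-1}\ge0\qquad\text{for closing } t .
\end{equation}
Replacing $z_t$ by $z_t'=z_t+d$ changes $G(\xi,\cdot)$ by
\begin{equation}\label{eq:step}
\begin{cases}
d\,\big(z_{t-1}+z_{t+1}-\xi(z_t+z_t')\big) & \text{if } t<n,\\
d\,z_{n-1} & \text{if } t=n .
\end{cases}
\end{equation}
We call the step \emph{raising} if $d>0$.

\begin{lemma}\label{lem:distance}
Every $\lambda$-dominated state $z$ has $\phi(z)\le\lambda$. If $u\le v$ are both $\lambda$-dominated, then
$\phi(u)-\phi(v)\le\lambda-\phi(u)$.
\end{lemma}

\begin{proof}
Let $w=z^*-z$. It is nonnegative on $U$ and zero elsewhere. Let $c_t$ be the derivative of $G(\lambda,\cdot)$ with respect to $z_t$ at $z^*$. By (\ref{eq:closing}), (\ref{eq:step}) and $\lambda\le1$,
\[
c_t=(\tfrac1\lambda-\lambda)z_t^*\ge(\tfrac1\lambda-\lambda)w_t\ \text{ (inner)},\qquad
c_t\ge0\ \text{ (closing)},\qquad
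c_n=\tfrac1\lambda z^*_n\ge\lambda w_n\ \text{ (final)}.
\]
Since $G(\lambda,z^*)=0$, expanding this quadratic form at $z^*$ gives
$(\lambda-\phi(z))S(z)=\Lambda(z)-R(z)$, where
\[
\Lambda(z)=\sum_{t\in U}c_tw_t+\lambda\sum_{t\text{ closing}}w_t^2,\qquad
R(z)=\sum_{t\text{ inner}}w_t(w_{t+1}-\lambda w_t).
\]
For inner $t$ we have $w_{t+1}-\lambda w_t=\lambda z_t-z_{t+1}\ge0$, so $R(z)\ge0$. The inequality $2w_tw_{t+1}\le w_t^2/\lambda+\lambda w_{t+1}^2$ gives
\[
2R(z)\le(\tfrac1\lambda-2\lambda)\sum_{t\text{ inner}}w_t^2+\lambda\sum_{t\in U}w_t^2\le\Lambda(z).
\]
Hence $0\le\Lambda(z)/2\le(\lambda-\phi(z))S(z)\le\Lambda(z)$, which proves the first claim.

If $u\le v$, then $\Lambda(v)\le\Lambda(u)$ and $S(v)\ge S(u)$. Therefore
$\lambda-\phi(v)\le\Lambda(u)/S(u)\le2(\lambda-\phi(u))$.
\end{proof}

Let $\psi_k=\max_{i\le k}\phi^{(i)}$, and call $\delta_k=\psi_k-\phi^{(k)}$ the \emph{drop} at time $k$.

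\begin{lemma}\label{lem:drop}
Suppose that steps $0,\dots,k-1$ are raising. Then $\psi_k\le\lambda$, the state $z^{(k)}$ is $\psi_k$-dominated, $\phi^{(k)}>0$, and
\[
\delta_k\le\phi^{(k)}(1-\psi_k^2).
\]
Moreover, $\delta_k>0$ implies $2\psi_k^2>1$.
\end{lemma}

\begin{proof}
The state $z^{(0)}$ is $\psi$-dominated for every $\psi\ge0$. A raising step with parameter at most $\psi$ preserves $\psi$-domination. By induction and Lemma~\ref{lem:distance}, $\psi_i\le\lambda$ and $z^{(i)}$ is $\psi_i$-dominated for all $i\le k$.

Write $\psi=\psi_k$, choose $j\le k$ with $\phi^{(j)}=\psi$, and let $\chi=\min(\psi,1/(2\psi))$. Then $G(\chi,z^{(j)})\ge0$. In each of the steps $j,\dots,k-1$ we have $z_t+z_t'\le2\psi z_{t-1}$. For $t<n$, the bracket in (\ref{eq:step}) at $\xi=\chi$ is thus at least $z_{t+1}+(1-2\chi\psi)z_{t-1}$. This is nonnegative for inner $t$ because $2\chi\psi\le1$, and for closing $t$ by (\ref{eq:closing}). A step at the final point does not decrease $G$ either. So $G(\chi,z^{(k)})\ge0$, that is, $\phi^{(k)}\ge\chi>0$.

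If $\delta_k=0$ we are done. Otherwise $\chi<\psi$, so $2\psi^2>1$ and $\phi^{(k)}(1+\psi)\ge(1+\psi)/(2\psi)\ge1$. Lemma~\ref{lem:distance} with $u=z^{(j)}$ and $v=z^{(k)}$ gives
$\delta_k\le\lambda-\psi\le1-\psi\le\phi^{(k)}(1-\psi^2)$.
\end{proof}

\subsection{Monotone Repair}\label{sect:monotone}

We next show that whatever $G$ loses is stored in residuals that exceed the threshold. For a fixed $\psi$, write $e_t=\psi z_{t-1}-z_t$ and $r_+=\max(r,0)$, and define
\[
\Pi(z)=2\psi\,G(\psi,z)+\sum_{t\in U}(e_t^2-\tau^2)_+ .
\]

\begin{lemma}\label{lem:potential}
Let $1/\sqrt2<\psi\le\lambda$ and let $z$ be $\psi$-dominated. Let $\phi$ be such that $\delta=\psi-\phi$ lies in $[0,\phi(1-\psi^2)]$. If $t\in U$ and $d=\phi z_{t-1}-z_t>\tau$, then replacing $z_t$ by $z'_t=\phi z_{t-1}$ does not decrease $\Pi$.
\end{lemma}

\begin{proof}
Before and after the step, $e_s\ge0$ for all $s\in U$. The identity
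$2\psi z_{s-1}(z_s-\psi z_{s-1})=z_s^2-\psi^2z_{s-1}^2-e_s^2$ gives
\[
\Pi(z)=\sum_{s=2}^n(z_s^2-\psi^2z_{s-1}^2)-\sum_{s\in U}\min(e_s,\tau)^2-\sum_{s\ge2,\ s\notin U}e_s^2 .
\]
Before the step $e_t\ge d>\tau$, and after it $e'_t=\delta z_{t-1}$. So the term $-\min(e_t,\tau)^2$ increases by $\tau^2-\min(\delta z_{t-1},\tau)^2\ge0$.

\emph{Case 1: $t$ is inner.} The term $-\min(e_{t+1},\tau)^2$ decreases by at most $\tau^2$. The change of $\Pi$ is therefore at least
\[
(1-\psi^2)\,d\,(z_t+z_t')-\min(\delta z_{t-1},\tau)^2\ \ge\ (1-\psi^2)\,\tau\phi z_{t-1}-\tau\delta z_{t-1}\ \ge\ 0 .
\]

\emph{Case 2: $t$ is closing.} With $b=z_{t+1}$, the change is at least
\begin{align*}
(1-\psi^2)\,d\,(z_t+z_t')+(b-\psi z_t)^2-(b-\psi z_t')^2
&=d\,\big((1-2\psi^2)(z_t+z_t')+2\psi b\big)\\
&\ge2\psi d\,\big((1-2\psi^2)z_{t-1}+b\big).
\end{align*}
Here we used $2\psi^2>1$ and $z_t+z'_t\le2\psi z_{t-1}$. The last expression is nonnegative by (\ref{eq:closing}).

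\emph{Case 3: $t$ is final.} The change is at least $(z_n')^2-z_n^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a free point $t$ \emph{high} at time $k$ if $(1-\psi_k^2)z^{(k)}_{t-1}>\tau$, and \emph{low} otherwise. We prove the following by induction on $k$.
\begin{quote}
Step $k$, if it is executed, is raising. If it repairs a high point, then $\delta_k=0$ and $\phi^{(k+1)}\ge\phi^{(k)}$.
\end{quote}
Assume this for all earlier steps, so that Lemma~\ref{lem:drop} applies up to time $k$. Write $z,\phi,\psi,\delta$ for the values at time $k$, and let $t$ be the chosen point.

\emph{Case 1: $t$ is low.} Then
$z_t-\phi z_{t-1}\le\delta z_{t-1}\le(1-\psi^2)z_{t-1}\le\tau$.
Since $t$ is a candidate, we must have $\phi z_{t-1}-z_t>\tau$. The step is raising.

\emph{Case 2: $t$ is high.} Every low point has a strictly smaller predecessor than $t$. By (S3), no low point is a candidate.

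We first show that $\delta=0$. Suppose that $\delta>0$, and let $j<k$ be the last time before $k$ with $\phi^{(j)}=\psi$. The running maximum equals $\psi$ at times $j,\dots,k$. Step $j$ decreases the parameter, and steps $j+1,\dots,k-1$ start with a positive drop. By the induction hypothesis, all these steps repair low points. By Lemmas~\ref{lem:drop} and \ref{lem:potential}, $\Pi(z)\ge\Pi(z^{(j)})$.

Let $s$ be high at time $k$. A repair of a low point produces a value $z'$ no larger than its predecessor, so $(1-\psi^2)z'\le\tau$. Hence $z_{s-1}$ did not change between times $j$ and $k$. Then $s$ was high throughout, so $z_s$ did not change either. Thus the terms $(e_s^2-\tau^2)_+$ of these points are the same in $\Pi(z)$ and $\Pi(z^{(j)})$. Since $G(\psi,z^{(j)})=0$ and $G(\psi,z)=-\delta S(z)$, we obtain
\begin{equation}\label{eq:contradiction}
2\psi\delta\,S(z)\le\sum_{s\text{ low}}(e_s^2-\tau^2)_+ ,
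\end{equation}
where everything is evaluated at time $k$.

A low point $s$ is not a candidate, so $e_s-\tau\le\delta z_{s-1}$. If $e_s>\tau$, we also have $e_s+\tau<2e_s\le2\psi z_{s-1}$. Hence each nonzero term on the right of (\ref{eq:contradiction}) is strictly less than $2\psi\delta z_{s-1}^2$. As $2\psi\delta S(z)>0$, the right side is strictly less than the left side. This contradiction proves $\delta=0$.

Now $z_t\le\psi z_{t-1}=\phi z_{t-1}$, so the step is raising. It remains to check that it does not decrease $G(\psi,\cdot)$. For closing and final $t$ this follows from (\ref{eq:closing}) and (\ref{eq:step}). Let $t$ be inner. As $t$ is high, $\psi<1$ and $z_{t-1}>0$, so $z_t<z_{t-1}$. By (S3), the point $t+1$ is not a candidate, and therefore $z_{t+1}\ge\psi z_t-\tau$. The bracket in (\ref{eq:step}) is at least $(1-\psi^2)z_{t-1}-\tau>0$. This completes the induction.

Every step is thus raising, and $z^{(k)}\le z^*$ by Lemma~\ref{lem:drop}. Since $S(z^{(k)})\ge S(z^{(0)})>0$, the parameter converges together with the state. This proves part~1. Each step raises one value by more than $\tau$, and $|z^*_t|\le M$. This proves part~2.

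For part~3, let $z$ be the output and $\phi=\phi(z)\in(0,\lambda]$. We have $|z_t-\phi z_{t-1}|\le\tau$ on $U$ and $\phi\le1$, so $\|z-z(\phi)\|_\infty\le n\tau$. The partial derivatives of $G(\phi,\cdot)$ are bounded by $4M$ on $[-M,M]^n$. Hence
\[
|F(\phi)|=|G(\phi,z(\phi))-G(\phi,z)|\le4Mn^2\tau .
\]
Since $\lambda$ is the only root of $F$ in $[0,\lambda]$, there is $c>0$ with $F(\xi)\ge c(\lambda-\xi)^\nu$ on that interval. So $\lambda-\phi\le(4Mn^2\tau/c)^{1/\nu}$. Finally, $\|z-z^*\|_\infty\le n\tau+nM(\lambda-\phi)$.
\end{proof}

\subsection{Special Cases of IMR(1)}

\subsubsection{Multiple Labeled Segments}

\begin{corollary}\label{cor:cases}
Let $\phi^{(0)}>0$. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}
\item All labels are nonnegative, or all are nonpositive, and $\lambda\le1/\sqrt2$.
\item Every closed gap has $b/a\ge1$, and $\lambda\le1$.
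\item From a labeled point $t_0$ to the end of the series, the true error is $c\theta^t$ with $c\ne0$ and $0<\theta\le1$. Two adjacent points in this range are labeled, and all labels before $t_0$ are zero.
\end{enumerate}
In the third case, the output is within $O(\tau)$ of the truth at all $t\ge t_0$, as $\tau\to0^+$.
\end{corollary}

\begin{proof}
In the first two cases (C1) and (C2) are immediate. In the third, (\ref{eq:F}) reads $F(\xi)=\sum a^2\xi^g(\theta^{g+1}-\xi^{g+1})$. So $\lambda=\theta$, this root is simple, and $z^*_t=c\theta^t$ for $t\ge t_0$. Condition (C2) holds because $b/a=\theta^{g+1}$ and $\theta^2\ge\max(0,2\theta^2-1)$.
\end{proof}

\begin{example}[Example \ref{ex:motivation} continued]
For $(1,1,\ast,\ast,1,\ast)$ we have $F(\xi)=1-\xi+\xi^2-\xi^5$ and $\lambda=1$. IMR(1) makes at most $3/\tau$ repairs and returns $(1,\dots,1)+O(\tau)$. For $(1,1,\ast,-3)$ we have $F(\xi)=1-4\xi-\xi^3$. Here (C1) holds, but (C2) fails because $b/a=-3$.
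\end{example}

\subsubsection{One Labeled Segment}

Suppose that exactly the points $1,\dots,\ell$ are labeled, with $\ell<n$. Let $C=\sum_{t<\ell}z_tz_{t+1}$ and $D=\sum_{t<\ell}z_t^2$. There is no closed gap, and $F(\xi)=C-D\xi$. After normalization, Theorem~\ref{thm:main} therefore gives convergence for every $\tau\ge0$ whenever $|C|\le D$. This includes (\ref{eq:old}). For the run with $\tau=0$ studied in \cite{imr}, no inequality is needed. The proof refines the sweep argument of that paper.

\begin{proposition}\label{prop:prefix}
For IMR(1) with one labeled prefix and $\tau=0$, the repair and the parameter converge for all values of the labels.
\end{proposition}

\begin{proof}
If $C=0$ or $z_\ell=0$, there is no candidate. Otherwise we may assume $C>0$ and $z_\ell>0$. Then the free values stay nonnegative and the parameter stays positive. The identity
\begin{equation}\label{eq:below-one}
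2(1-\phi(z))S(z)=z_1^2-z_n^2+\sum_{t=2}^n(z_t-z_{t-1})^2
\end{equation}
shows that $\phi<1$ while $z_n=0$. So the first steps repair $\ell+1,\dots,n$ in this order and produce $z_\ell>\dots>z_{n-1}>0$.

By (\ref{eq:step}), every repair of $n$ changes the parameter. The point $n$ is then a candidate again, and it has the smallest predecessor. From now on the parameter follows a fixed affine map with slope $z_{n-1}^2/S(z)$. This slope is below one because $D>0$.
\end{proof}

The closed form in \cite[Proposition 8]{imr} should be read as a limit for $\tau\to0^+$, which Theorem~\ref{thm:main} justifies when $|C|\le D$. It can fail at $\tau=0$. On $(2,1,\ast,\ast)$ the third value stays at $2/5$ forever, and the parameter tends to $12/25$ rather than $C/D=1/2$.

\subsection{Higher Orders}\label{sect:higher}

For general $p$ we use the maximum norm contraction argument for asynchronous iterations \cite{chazan,baudet}. Call $t>p$ \emph{clean} if none of $t-p,\dots,t$ is free, and let $\mathcal N$ be the set of the other $t>p$. Suppose that $\sum_{t\text{ clean}}X_tX_t^\top$ has smallest eigenvalue $\sigma>0$. Let $\phi^\circ$ be the least squares estimate over the clean $t$, and put $\rho=(1+\|\phi^\circ\|_1)/2$.

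Define $m_t=|z_t|$ for $t\notin U$ and $m_t=\rho\max_{1\le i\le p}m_{t-i}$ for $t\in U$. Let
\[
H_t=\max_{0\le i\le p}m_{t-i},\qquad H=\max_{t\in\mathcal N}H_t,\qquad T=\sum_{t\in\mathcal N}H_t .
\]

\begin{proposition}\label{prop:higher}
If $8pHT<\sigma(1-\|\phi^\circ\|_1)$, then the repair and the parameter of IMR($p$) converge for every $\tau\ge0$.
\end{proposition}

\begin{proof}
The hypothesis implies $\|\phi^\circ\|_1<\rho<1$. Let $\mathcal B$ be the set of states with $|z_t|\le m_t$ on $U$, and let $Q(z)=\sum_{t>p}X_tX_t^\top$. The eigenvalues of $Q(z)$ are at least $\sigma$, so $\|Q(z)^{-1}v\|_1\le p\|v\|_\infty/\sigma$. For $z\in\mathcal B$, the vector
\[
Q(z)(\phi(z)-\phi^\circ)=\sum_{t\in\mathcal N}X_t(z_t-\phi^\circ\cdot X_t)
\]
has maximum norm at most $2HT$. Hence $\|\phi(z)\|_1\le\rho$, and the run never leaves $\mathcal B$.

Let $z,\tilde z\in\mathcal B$, $\omega=\|z-\tilde z\|_\infty$ and $\tilde\phi=\phi(\tilde z)$. The normal equations give
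\[
Q(z)(\phi(z)-\tilde\phi)=\sum_{t\in\mathcal N}\Big(X_t(z_t-\tilde\phi\cdot X_t)-\tilde X_t(\tilde z_t-\tilde\phi\cdot\tilde X_t)\Big).
\]
Each summand has maximum norm at most $4H_t\omega$, so $\|\phi(z)-\tilde\phi\|_1\le4pT\omega/\sigma$. The values that $z$ and $\tilde z$ propose at a free point therefore differ by at most $\kappa\omega$, where $\kappa=\rho+4pHT/\sigma<1$.

In an infinite run, let $\omega_K$ be the diameter of $\{z^{(k)}:k\ge K\}$ in the maximum norm. For each $K$ there is $K'>K$ such that every point is either constant from time $K'$ on, or repaired between times $K$ and $K'$. Then $\omega_{K'}\le\kappa\omega_K$. So $\omega_K\to0$, and the state and the parameter converge.
\end{proof}

For one labeled prefix with $\|\phi^\circ\|_1<1$ we have $T\le pH/(1-\rho)$. The condition $16p^2H^2<\sigma(1-\|\phi^\circ\|_1)^2$ then suffices, however long the unlabeled part is.

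%-------------------------------------------------------------------------
\section{Non-Convergence}\label{sect:negative}

The cycle in Example~\ref{ex:motivation} violates (C2) by a wide margin. We now show that an arbitrarily small violation of either condition can prevent convergence.

\subsection{Sharpness for IMR(1)}

\begin{theorem}\label{thm:sharp}
Let $\mu>0$ with $\mu\ne1$, and let $\varepsilon>0$. There is an input with $\phi^{(0)}>0$ and $|\lambda-\mu|<\varepsilon$ on which IMR(1) runs forever for all sufficiently small $\tau>0$. It can be chosen as follows.
\begin{itemize}
\item[(a)] If $\mu<1$, let $g\ge1$ be given. Then (C1) holds, and (C2) holds for all gaps but one. That gap has length $g$ and satisfies $b/a>(2\lambda^2-1)\lambda^{g-1}-\varepsilon$. We have $0<\phi^{(k)}<1$ for all $k$. If $\mu>1/\sqrt2$, all labels are nonnegative.
\item[(b)] If $\mu>1$, then all labels are nonnegative and (C2) holds for all gaps.
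\end{itemize}
\end{theorem}

\begin{proof}
The input consists of $N$ small blocks, one large block and a fully labeled block, each preceded by a labeled zero. Their contributions to $G$ add up. We choose the constants in the order $m$, $s$, $A$, $N$, $\tau$. Constants in $O(A^2)$ do not depend on $A$, $N$ or $\tau$.

\paragraph*{Step 1: the small blocks.}
For an even $m\ge2$ put
\[
\beta=\frac{2(2m+1)}{m-1}\mu^{m+1},\qquad q(\xi)=\beta\xi^m-\xi^{2m+1},\qquad
W(\xi)=q(\xi)-q(\mu)-q'(\mu)(\xi-\mu).
\]
Since $q''(\xi)=2m(2m+1)\xi^{m-2}(\mu^{m+1}-\xi^{m+1})$, the function $q'$ has a strict global maximum at $\mu$, and $q'''(\mu)<0$. Therefore
\begin{equation}\label{eq:W}
W(\xi)=(\mu-\xi)^3V(\xi),
\end{equation}
where the polynomial $V$ is positive on $\mathbb R$, and so is bounded away from zero. Direct calculation gives $W(\xi)=q(\xi)-\beta^2\xi+C_0-D_0\xi$, with
\[
C_0=2(m+1)\mu^{2m+1},\qquad D_0=\frac{(2m+1)(m+1)}{m-1}\mu^{2m}-\beta^2 .
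\]
As $m\to\infty$ we have $D_0/C_0\to1/\mu$. Fix $m$ with $D_0>0$, and with $D_0>C_0$ in case (a).

A small block consists of the label $\alpha=N^{-1/2}$, a gap of length $m$ and the label $\beta\alpha$. When their gaps are filled as in $z(\xi)$, the $N$ small blocks together contribute $q(\xi)-\beta^2\xi$ to $G(\xi,\cdot)$.

\paragraph*{Step 2: the large block.}
In case (a), fix $s\in(\mu^2,2\mu^2)$ close to $2\mu^2$. In case (b), let $g=1$ and $s=1$. In both cases $s<2\mu^2$ and $s\ne\mu^2$. The large block has values $u_0,\dots,u_{g+1}$, of which $u_1,\dots,u_g$ are free. Its contribution is
\[
\Gamma(\xi,u)=\sum_{j=1}^{g+1}u_{j-1}u_j-\xi\sum_{j=0}^{g+1}u_j^2 .
\]
We define reference values $\bar u$, and the two labels will be $\bar u_0$ and $\bar u_{g+1}$. For small $A>0$ put
\[
\bar u_{g-1}=A,\qquad\bar u_g=\mu A,\qquad\bar u_{g+1}=(s-1)A .
\]
For $i=g-1,\dots,1$, which occurs only in case (a), choose $\theta_i\in[\mu/2,1]$ with
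\[
W(\theta_i)=\frac{\bar u_i^2}{\theta_i}+\sum_{j=i+1}^{g+1}\bar u_{j-1}\bar u_j-\theta_i\sum_{j=i}^g\bar u_j^2,
\]
and put $\bar u_{i-1}=\bar u_i/\theta_i$. The right side is $O(A^2)$. By (\ref{eq:W}) and the intermediate value theorem, $\theta_i$ exists for small $A$ and tends to $\mu$ as $A\to0$. In particular $\bar u_0>\dots>\bar u_{g-1}=A$.

By construction, $\theta_i$ solves $W(\xi)=L_i(\xi)$, where
\[
L_i(\xi)=\sum_{j=i}^{g+1}\bar u_{j-1}\bar u_j-\xi\sum_{j=i}^g\bar u_j^2 .
\]
We claim that, for small $A$, it is the only solution in $[-1,1]$. All such solutions tend to $\mu$ as $A\to0$. Also
\[
\frac{L_i(\mu)}{A^2}\ \to\ \mu(s-\mu^2)+\Big(\frac1\mu-\mu\Big)\sum_{j=i}^{g-1}\mu^{2(j-g+1)}>0 .
\]
So on a fixed neighborhood of $\mu$ we have $L_i>0$ and $L_i'/L_i=O(1)$. The solutions thus lie just to the left of $\mu$. There $\log(W/L_i)$ has derivative $3/(\xi-\mu)+O(1)<0$, which proves the claim.

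In case (b) we make one change. The point holding $u_2=0$ is made free, and the label $2\mu^3A$ is inserted after it. We add $-\xi(2\mu^3A)^2$ to $\Gamma$. Then $\Gamma$ remains the contribution of the block as long as this \emph{extra point} has not been repaired.

\paragraph*{Step 3: the labeled block.}
Define $C$ and $D$ by $C-D\xi=C_0-D_0\xi-\Gamma(\xi,\bar u)$. They differ from $C_0$ and $D_0$ by $O(A^2)$. We make the last block contribute $C-D\xi$.

In case (a) we have $0<C<D$. Take $l$ consecutive labels equal to $\sqrt{C/(l-1)}$, with $l$ so large that $lC/(l-1)<D$. Follow them by the labels $0$, $\sqrt{D-lC/(l-1)}$, $0$. In case (b), end the series with the two labels $\sqrt D$ and $C/\sqrt D$.

Now $F=W+O(A^2)$ on $[0,\mu+1]$. Hence $F(0)>0$ for small $A$, and $\lambda\to\mu$ as $A\to0$. The small gaps satisfy (C2) because $\beta>4\mu^{m+1}$. For the large gap, $b/a$ tends to $(s-1)\mu^{g-1}$ in case (a). In case (b) that gap has length two and $b/a=2\mu^3>(2\mu^2-1)\mu$. The only label that can be negative is $(s-1)A$. This gives all the stated properties of the input, provided that $A$ is small and, in case (a), that $s$ is close enough to $2\mu^2$.

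By the Cauchy--Schwarz inequality, $\phi(z)^2\le1+z_n^2/D$ in every state. So $|\phi^{(k)}|\le P$ for a constant $P\ge1$ independent of $A$, $N$ and $\tau$, and the values in the large block are always $O(A)$. While the free values are nonnegative, the numerator of $\phi$ is at least $C-O(A^2)>0$. By induction, they stay nonnegative and $\phi^{(k)}>0$. In case (a) we also have $\phi^{(k)}<1$, by (\ref{eq:below-one}).

\paragraph*{Step 4: the run.}
Choose $N$ with $\alpha P^m<A/2$. Then every free point of a small block has a predecessor below $A/2$. In the states described below, every candidate in the large block has a predecessor above $A/2$. So the large block changes only at \emph{quiet} times, when no small block has a candidate. The algorithm can terminate only at a quiet time. It therefore suffices to find a candidate at each quiet time.

From now on, $o(1)$ refers to $\tau\to0$ with the input fixed, uniformly in time. At a quiet time with parameter $\phi$, the small blocks are within $O(\tau)$ of their values in $z(\phi)$. The equation $G(\phi,z)=0$ becomes
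\begin{equation}\label{eq:quiet}
W(\phi)=\Gamma(\phi,\bar u)-\Gamma(\phi,u)+o(1).
\end{equation}

Let $1\le i<g$. Suppose that at a quiet time $u_j=\bar u_j+o(1)$ for $j<i$, and $u_i=\dots=u_g=0$. For $i=1$ this holds at the first quiet time. Then (\ref{eq:quiet}) reads $W(\phi)=L_i(\phi)+o(1)$, so $\phi=\theta_i+o(1)$ by uniqueness and compactness. Position $i$ is a candidate, later positions are not, and earlier ones have larger predecessors. So $u_i$ is set to $\bar u_i+o(1)$. After $g-1$ such repairs, $u_j=\bar u_j+o(1)$ for all $j<g$, and $u_g=0$.

Write $u_g=\theta A$. As long as no other value of the large block changes, (\ref{eq:quiet}) reads
\begin{equation}\label{eq:flip}
W(\phi)=A^2(\theta-\mu)\big(\phi(\theta+\mu)-s\big)+o(1).
\end{equation}
Since $s<2\mu^2$ and $s\ne\mu^2$, there are $c>0$ and $0<r<\min(\mu/2,|\mu-1|)$, independent of $A$, such that
\[
\phi(\theta+\mu)-s\ge c\quad\text{and}\quad|\phi\mu-s|\ge c\qquad\text{for all }\phi,\theta\in[\mu-r,\mu+r].
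\]
By (\ref{eq:W}) we can choose $0<\gamma<r/2$, depending on $A$, such that $|W|\le cA^2\gamma/2$ on $[\mu-2\gamma,\mu+2\gamma]$. Consider the property
\begin{equation}\label{eq:invariant}
\theta=0\qquad\text{or}\qquad\gamma\le|\theta-\mu|\le r .
\end{equation}
Suppose that it holds at a quiet time. By (\ref{eq:flip}), $|W(\phi)|=O(A^2)+o(1)$. So $|\phi-\mu|\le r/2$ if $A$, and then $\tau$, are small. Using (\ref{eq:flip}) again gives $|W(\phi)|\ge cA^2\gamma-o(1)$, and hence $|\phi-\mu|>2\gamma$.

If $\theta\ne0$, then $W(\phi)$ has the sign of $\theta-\mu$, so $\phi$ and $\theta$ lie on opposite sides of $\mu$. Thus $|\phi-\theta|\ge\gamma$, and this also holds if $\theta=0$. For small $\tau$, position $g$ is therefore a candidate.

It is also the chosen one. Earlier positions have larger predecessors. The extra point of case (b) is not a candidate when $\theta=0$, and otherwise its predecessor is $\theta A>A$. The new value of $\theta$ is $\phi u_{g-1}/A=\phi+o(1)$, which satisfies (\ref{eq:invariant}). The errors do not accumulate, because $u_0,\dots,u_{g-1}$ no longer change. Hence every quiet time has a candidate.
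\end{proof}

In particular, the constant $1/\sqrt2$ in Corollary~\ref{cor:cases} is optimal. The proof of non-termination works for every $s\in(\mu^2,2\mu^2)$. For $1/\sqrt2<\mu<1$ it allows $s=1$, that is, $b=0$. A single error that ends inside a gap can thus prevent termination.

\subsection{Extension to IMR($p$)}

\begin{proposition}\label{prop:lift}
For every $p\ge1$ there is an input on which IMR($p$) runs forever for all sufficiently small $\tau>0$, although every estimate is well defined and satisfies $\|\phi^{(k)}\|_1<1$.
\end{proposition}

\begin{proof}
Take an input $z$ from Theorem~\ref{thm:sharp}(a). Form a series of length $pn$ by placing point $t$ at position $pt$ and labeled zeros everywhere else. Any $p$ consecutive positions contain exactly one multiple of $p$. So the matrix to be inverted in (S1) is $S(z)$ times the identity, and the estimate is $(0,\dots,0,\phi(z))$. The value proposed at position $pt$ is $\phi(z)z_{t-1}$. Hence IMR($p$) on the new series follows a run of IMR(1) on $z$ step by step.
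\end{proof}

%-------------------------------------------------------------------------
\section{Related Work}

\subsection{Time Series Repairing}

The closest work is \cite{imr}. The algorithm, the fixed point equation and the closed form $z(\xi)$ are due to that paper, and its convergence results are recalled in Section~\ref{sect:known}. Its pruning and incremental techniques compute the same parameter as (S1), so our results apply to those implementations too. The minimum change principle comes from constraint-based repairing \cite{bohannon}. SCREEN \cite{screen} applies it to time series under speed constraints, without re-estimating a model.

\subsection{Iterative Imputation}

Alternating between fitting an autoregressive model and filling in missing values is an established technique \cite{janssen,chen}. Identification of ARX models with missing data is known to admit multiple optima \cite{wallin}. Resheff and Weinshall \cite{resheff} formulate regression imputation as block coordinate descent on one objective. Such a descent argument does not apply directly to IMR. A repair removes the residual at one point but ignores its effect on the next, so it need not reduce the sum of squares.

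\subsection{Asynchronous Iterations}

Convergence of coordinatewise updates in an arbitrary order is classical for maximum norm contractions \cite{chazan,baudet} and for monotone maps \cite{bt}. Proposition~\ref{prop:higher} applies the first idea. Theorem~\ref{thm:main} borrows from the second the idea of climbing to the least fixed point. However, the update map of IMR is not order preserving in general. Lemmas~\ref{lem:distance}--\ref{lem:potential} and the minimum change rule take the place of that property.

%-------------------------------------------------------------------------
\section{Conclusion}

We have studied the convergence of IMR with a re-estimated parameter.
(1) Under (C1) and (C2), IMR(1) converges for any placement of the labels. For $\tau>0$ it needs at most $nM/\tau$ repairs, and as $\tau\to0^+$ its output tends to the fixed point with the smallest positive parameter.
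(2) IMR does not converge in general, at any order. The bound in (C1) is optimal, and so is the bound in (C2) when $g=1$ or $\lambda\ge1/\sqrt2$.
(3) At every order, the explicit condition of Proposition~\ref{prop:higher} guarantees convergence.

Optimality here refers to the worst case, and an input that violates our conditions may still converge. We leave open the best constant in (C2) for $g\ge2$ and $\lambda<1/\sqrt2$, the case of one labeled prefix with $\lambda>1$ and $\tau>0$, and sharp conditions for $p\ge2$.

\end{document}
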